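# Firmly nonexpansive operators learned on the sample mesh can collapse to affine maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a method of Bredies, Chirinos-Rodríguez and Naldi that learns a firmly nonexpansive operator $(\mathrm{Id}+N)/2$ by fitting a nonexpansive $N$ which is piecewise affine on a simplicial partition. We show that the method is not consistent in general when the convex envelope of the i.i.d. training inputs is partitioned without adding vertices. For uniform inputs on $[0,1]^d$, $d\ge4$, almost surely and for every choice of partitions, all large-sample limits of $N$ lie within squared $L^2$ distance $8/((d+1)(d+2))$ of an affine map. This bound is optimal up to a constant factor, whereas the target can be at squared distance $d/48$ from all affine maps. If the inputs are projections onto random lines in $\mathbb R^m$, $m\ge3$, with a positive density of directions, the method converges on the support of the data exactly to nonexpansive affine regression. For Delaunay partitions, consistency also fails for uniform inputs on a ball of dimension $d\ge3$. It holds for every $d\ge2$ if the inputs have a positive continuous density on $\mathbb R^d$, as they do under additive Gaussian noise.

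**Key words.** Plug-and-Play methods, firmly nonexpansive operators, consistency, random polytopes, Delaunay triangulations, locking.

**AMS subject classifications.** 62G08, 47H09, 60D05, 52A22, 65D05.

## 1. Introduction

Plug-and-Play methods [17] reconstruct a signal from indirect measurements by running a splitting algorithm in which a denoiser takes the place of a proximal map. If the denoiser $T$ is firmly nonexpansive, it is the resolvent of a maximal monotone operator, and the classical convergence theory applies [3, 13]. This happens exactly when $N=2T-\mathrm{Id}$ belongs to the set $\mathcal N$ of nonexpansive operators. Given a random noisy signal $\bar X$ and its clean version $\bar Z$, the best such denoiser is therefore obtained from
$$
\min_{N\in\mathcal N}F(N),\qquad F(N):=\mathbb E\|N(\bar X)-\bar Y\|^2,\qquad \bar Y:=2\bar Z-\bar X. \tag{1.1}
$$

Bredies, Chirinos-Rodríguez and Naldi [5] approach (1.1) through two limit theorems. The first shows that the empirical risks $\Gamma$-converge to $F$ as the number of samples grows. The second fixes the training set and shows that nonexpansive piecewise affine operators asymptotically attain the optimal empirical risk, provided that vertices are added so as to form a strongly regular family of ever finer partitions.

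The learning algorithm in their experimental section adds no vertices: it partitions the convex envelope of the training inputs, using these inputs as vertices. We call such a partition a *sample mesh*. One would like to merge the two theorems into the statement that this algorithm is consistent, that is, that its risk tends to the minimum in (1.1). No such claim is made in [5], and neither theorem covers a random mesh that changes with the sample.

Earlier work on sample meshes gives some reason for optimism. Belkin, Hsu and Mitra [4] bound the asymptotic excess risk of simplicial interpolation, under smoothness and mesh assumptions, by $2/(d+2)$ times the noise variance. Liu and Yin [12] study the consistency of a Delaunay learner, and Pourya, Goujon and Unser [14] combine Delaunay partitions with a second-order regularizer. These methods impose no Lipschitz bound. Such a bound changes the problem, because it transmits a restriction on a set of negligible probability to a neighborhood of fixed size.

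The loss of approximation power caused by degenerate simplices is known in finite element analysis as *locking*. For deterministic meshes, bands of flat triangles [10] and sheets of flat tetrahedra [15] can cause it, while isolated defects and small clusters can be handled by modifying the interpolated function locally [6, 10]. These results do not tell us which situation occurs for random vertices, or whether a good partition of those vertices exists. To the best of our knowledge, the consistency of Lipschitz-constrained least squares on sample meshes has not been determined before.

### Contributions

We show that the two limit theorems of [5] cannot be merged in general, and that the failure can be as severe as possible.

- In Section 3.1, we consider densities bounded above and below on a polytope of dimension $d\ge3$. For **every** choice of sample meshes, all limits of the learned operators are affine on every face of codimension two.
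- In Section 3.2, we deduce that, for uniform inputs on $[0,1]^d$ with $d\ge4$, the whole hypothesis class asymptotically lies within squared $L^2$ distance $8/((d+1)(d+2))$ of the affine maps (Theorem 3.3). Given noiseless samples of the projection onto an orthant, the method asymptotically removes only a fraction $O(d^{-3/2})$ of the risk of the best constant $N$.
- In Section 3.3, we give distributions on smooth compact manifolds, starting with a surface in $\mathbb R^5$, for which the collapse to affine regression is exact (Theorem 3.5). Since nonexpansive affine maps are feasible on every mesh, no larger limiting risk is possible.
- In Section 4, we turn to Delaunay partitions. We prove consistency for $d\ge2$ and positive continuous densities on $\mathbb R^d$, without any hypothesis on the shape of the simplices, and we show that the bound for the cube is sharp up to a factor $40$ (Theorem 4.3). We then prove that a smooth, strictly convex support is not enough: consistency fails for the uniform distribution on a ball when $d\ge3$ (Theorem 4.5).

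All statements concern the limit of many samples in a fixed dimension. The negative results do not apply to the denoising experiments of [5], which are planar and use Gaussian noise.

## 2. Preliminaries

### 2.1. Notation and definitions

We work in $\mathbb R^d$, $d\ge2$, and write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls. Matrices acting on $\mathbb R^d$ carry the operator norm. We denote by $\mathcal A\subset\mathcal N$ the set of nonexpansive affine maps. Unless stated otherwise, operators converge locally uniformly; for sequences in $\mathcal N$, this is the weak$^*$ convergence used in [5]. The constants $c,C>0$ may change from line to line but never depend on the sample size.

Let $(\bar X_i,\bar Y_i)$, $i\ge1$, be independent copies of $(\bar X,\bar Y)$. We always assume that $\mathbb E[\|\bar X\|^2+\|\bar Y\|^2]<\infty$ and that the law $\nu$ of $\bar X$ gives no mass to hyperplanes. For $n>d$, put
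$$
D_n:=\{\bar X_1,\dots,\bar X_n\},\qquad P_n:=\operatorname{conv}D_n,
$$
and let $\pi_n$ be the projection onto $P_n$.

A *sample mesh* $\mathfrak T_n$ is a face-to-face partition of $P_n$ into $d$-simplices with vertices in $D_n$. It may depend on the entire training set, and it need not use all interior points. As in [5], $\mathrm{PA}(\mathfrak T_n)$ consists of the operators $\tilde N\circ\pi_n$, where $\tilde N:P_n\to\mathbb R^d$ is affine on each simplex. Such an operator is nonexpansive if and only if its Jacobian has norm at most $1$ on each simplex [5, Section 3.4]. The learned operator is
$$
\widehat L_n\in\operatorname*{arg\,min}_{N\in\mathcal N_n}F_n(N),\qquad
\mathcal N_n:=\mathrm{PA}(\mathfrak T_n)\cap\mathcal N,\qquad
F_n(N):=\frac1n\sum_{i=1}^n\|N(\bar X_i)-\bar Y_i\|^2 .
$$
The corresponding denoiser $(\mathrm{Id}+\widehat L_n)/2$ has mean squared error $F(\widehat L_n)/4$.

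To obtain spatial independence, we attach to the samples the arrival times $\tau_1<\tau_2<\cdots$ of an independent Poisson process of rate one. The pairs $(\tau_i,\bar X_i)$ then form a Poisson process with intensity $dt\otimes\nu$.

### 2.2. Two elementary lemmas

The first lemma collects compactness arguments of the kind used in [5, Section 3.2].

**Lemma 2.1.** *The risk $F$ is continuous on $\mathcal N$. Almost surely, the following holds for every choice of sample meshes.*

1. *Every subsequence of $(\widehat L_n)$ has a convergent subsequence.*
2. *If $N\in\mathcal N$, $N_n\in\mathcal N_n$ for large $n$, and $\sup_{P_n}\|N_n-N\|\to0$, then $\limsup_nF(\widehat L_n)\le F(N)$.*

*In particular, $\limsup_nF(\widehat L_n)\le F_{\rm aff}:=\min_{\mathcal A}F$.*

*Proof.* The set $\{N\in\mathcal N:\|N(0)\|\le R\}$ is compact and metrizable. On it, the loss $\|N(x)-y\|^2$ is continuous in $N$ and bounded by $3(R^2+\|x\|^2+\|y\|^2)$. Hence $F$ is continuous. By the uniform law of large numbers, almost surely $F_n\to F$ uniformly on this set for every $R$.

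Nonexpansivity gives
$$
\|N(0)\|\le F_n(N)^{1/2}+F_n(0)^{1/2}+\Big(\frac1n\sum_{i=1}^n\|\bar X_i\|^2\Big)^{1/2}.
$$
Since $F_n(\widehat L_n)\le F_n(0)$, the sequence $\widehat L_n(0)$ is bounded. This proves the first assertion. The second follows from the uniform convergence of $F_n$ and
$$
F_n(\widehat L_n)^{1/2}\le F_n(N_n)^{1/2}\le F_n(N)^{1/2}+\sup_{P_n}\|N_n-N\|.
$$
For $N\in\mathcal A$, we can take $N_n=N\circ\pi_n$. ∎

The second lemma identifies constraints shared by all sample meshes. Let $p_1,\dots,p_k\in D_n$ be affinely independent. We call $\operatorname{conv}\{p_1,\dots,p_k\}$ *exposed* if some affine function vanishes at these points and is positive on the rest of $D_n$.

**Lemma 2.2.** *For every sample mesh, all operators in $\mathrm{PA}(\mathfrak T_n)$ are affine on every exposed simplex.*

*Proof.* The barycenter of $p_1,\dots,p_k$ is a convex combination of the vertices of some $S\in\mathfrak T_n$. The exposing function shows that only points among $p_1,\dots,p_k$ can have positive weight. By affine independence, all of them do. Thus they are all vertices of $S$. ∎

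## 3. Locking on arbitrary sample meshes

In this section, we find distributions for which the exposed simplices are so numerous that every limit is affine on a large set.

### 3.1. Polytopes

Let $K\subset\mathbb R^d$, $d\ge3$, be a convex polytope with non-empty interior, and assume that
$$
\nu\text{ is concentrated on }K,\text{ with a density bounded above and below by positive constants.}\tag{A}
$$

A planar random convex envelope has logarithmically many edges near a corner of its domain [16]; see [2] for higher dimensions. They correspond to corner triangles of equal area and different aspect ratios. We use these triangles transversally to a face of codimension two. The remaining $d-2$ coordinates of the endpoints are then free, so that each aspect ratio gives a new opportunity to approximate a prescribed segment of the face.

**Lemma 3.1.** *Assume (A). Almost surely, for every $(d-2)$-dimensional face $G$ of $K$ and all $p,q\in G$, there are exposed segments $[p_n,q_n]$ of $P_n$, defined for all large $n$, with $p_n\to p$ and $q_n\to q$.*

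*Proof.* Fix two closed $(d-2)$-dimensional balls $B_1,B_2$ in the relative interior of $G$. By considering countably many such pairs, it suffices to prove that, almost surely, for all large $n$ there is an exposed segment with endpoints at distance $o(1)$ from $B_1$ and $B_2$, respectively.

Exactly two facets contain $G$. We can therefore choose affine coordinates $(s,t,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and $\sigma>0$ such that
$$
K\subset\{s,t\ge0\},\qquad G=K\cap\{s=t=0\},\qquad [0,\sigma]^2\times(B_1\cup B_2)\subset K.
$$
Let $\Delta:=\{s,t\ge0,\ s+t\le1\}\subset\mathbb R^2$. Choose disjoint discs $U,V\subset\Delta\cap\{s,t\ge1/16\}$ centered at $(1/8,3/8)$ and $(3/8,1/8)$. We take them so small that every line through a point of $U$ and a point of $V$ cuts off from the quadrant a triangle contained in $\Delta$.

For a large integer $k$ and $1\le j\le J:=\lfloor\sqrt k\rfloor$, set
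$$
a_j:=k^{2j}2^{-k/2},\qquad b_j:=k^{-2j}2^{-k/2},\qquad \Lambda_j(s,t):=(a_js,b_jt),
$$
and
$$
\Delta_j:=(\Lambda_j\Delta\times\mathbb R^{d-2})\cap K,\qquad U_j:=\Lambda_jU\times B_1,\qquad V_j:=\Lambda_jV\times B_2.
$$
The numbers $a_j,b_j$ tend to zero uniformly in $j$ as $k\to\infty$. Thus $U_j,V_j\subset\Delta_j$ for large $k$, and
$$
\nu(\Delta_j)\le C2^{-k},\qquad \nu(U_j),\ \nu(V_j)\ge c2^{-k}.
$$

Let $O$ be the set of points that belong to two different $\Delta_j$. For $i<j$, we have $\Delta_i\cap\Delta_j\subset\{s\le a_i,\ t\le b_{i+1}\}$. Hence
$$
\nu(O)\le CJk^{-2}2^{-k}\le Ck^{-3/2}2^{-k}.
$$
On $U_j\cup V_j$ we have $s\ge a_j/16$ and $t\ge b_j/16$. For $k>4$, these sets therefore miss every $\Delta_i$ with $i\neq j$, and so they miss $O$.

Let $\mathcal E_j$ be the event that the Poisson process has exactly two points in $[0,2^{k+1}]\times(\Delta_j\setminus O)$, one in $[0,2^k]\times U_j$ and one in $[0,2^k]\times V_j$. These events are independent, and each has probability at least $\beta:=c^2e^{-2C}$. The probability that none of them occurs, or that $[0,2^{k+1}]\times O$ contains a point, is at most
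$$
(1-\beta)^{\lfloor\sqrt k\rfloor}+2Ck^{-3/2}.
$$
This is summable in $k$.

By the Borel–Cantelli lemma, almost surely the following holds for all large $k$. There is $j$ such that, whenever $\tau_n\in[2^k,2^{k+1})$, the set $D_n\cap\Delta_j$ consists of one point $p_n\in U_j$ and one point $q_n\in V_j$. Take an affine function of $(s,t)$ that vanishes at $p_n,q_n$ and is negative at $(0,0)$. It is positive on $K\setminus\Delta_j$ by the choice of $U$ and $V$, so it exposes $[p_n,q_n]$. ∎

**Theorem 3.2.** *Let $d\ge3$ and assume (A). Almost surely, for every choice of sample meshes, every subsequential limit of operators $N_n\in\mathrm{PA}(\mathfrak T_n)$ is affine on each face of $K$ of dimension at most $d-2$.*

*Proof.* Each such face lies in a face $G$ of dimension $d-2$. For $p,q\in G$ and $\lambda\in[0,1]$, Lemmas 2.2 and 3.1 give
$$
N_n(\lambda p_n+(1-\lambda)q_n)=\lambda N_n(p_n)+(1-\lambda)N_n(q_n).
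$$
This identity passes to locally uniform limits. ∎

The Lipschitz constraint is needed only to ensure that limits exist. Replacing the constant $1$ by any fixed larger constant does not remove the obstruction.

### 3.2. The cube

Let $K=[0,1]^d$, and let $\Sigma$ be the union of its $(d-2)$-dimensional faces. For $d\ge4$, the affine maps on these faces must coincide, and in high dimension most of the cube is close to $\Sigma$. Put
$$
\varepsilon_d^2:=\frac{8}{(d+1)(d+2)}.
$$

**Theorem 3.3.** *Let $d\ge4$ and let $\bar X$ be uniform on $[0,1]^d$. Almost surely, the following holds for every choice of sample meshes. Every subsequential limit of operators $N_n\in\mathcal N_n$ agrees on $\Sigma$ with a single map in $\mathcal A$, and*
$$
\limsup_{n\to\infty}\ \sup_{N\in\mathcal N_n}\ \min_{A\in\mathcal A}\int_{[0,1]^d}\|N-A\|^2\,dx\le\varepsilon_d^2. \tag{3.1}
$$
*Consequently,*
$$
\big(F_{\rm aff}^{1/2}-\varepsilon_d\big)_+^2\le\liminf_{n\to\infty}F(\widehat L_n)\le\limsup_{n\to\infty}F(\widehat L_n)\le F_{\rm aff}. \tag{3.2}
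$$

*Proof.* Let $N$ be such a limit. Since $d\ge4$, Theorem 3.2 shows that $N$ is affine on all two-dimensional faces. If $v$ is a vertex with $v_i=0$, the difference $N(v+e_i)-N(v)$ is therefore unchanged when another coordinate of $v$ is flipped. Hence $N$ agrees on the vertices with
$$
A(x):=N(0)+\sum_{i=1}^dx_i\big(N(e_i)-N(0)\big).
$$
By Theorem 3.2 again, $N=A$ on $\Sigma$.

To see that $A$ is nonexpansive, it suffices to realize every direction $w$ by two points of $\Sigma$. After scaling $w$ and applying a symmetry of the cube, we may assume that $w\in[0,1]^d$ and $w_1=1$. Then $x:=(1-w_3)e_3$ and $x+w$ both belong to $\Sigma$.

It follows that $\|N(x)-A(x)\|\le2\operatorname{dist}(x,\Sigma)$. The squared distance to $\Sigma$ is the sum of the squares of the two smallest numbers among $\min\{x_i,1-x_i\}$. These $d$ numbers are independent and uniform on $[0,1/2]$. The $j$-th smallest has second moment $j(j+1)/(4(d+1)(d+2))$. Therefore
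$$
\int_{[0,1]^d}\|N-A\|^2\,dx\le4\cdot\frac{2+6}{4(d+1)(d+2)}=\varepsilon_d^2.
$$

Both $\mathcal N_n$ and $\mathcal A$ are invariant under adding constants. In (3.1), we may thus restrict to $N(0)=0$, and the claim follows by compactness. Finally, (3.2) follows from (3.1), the triangle inequality in $L^2$, and Lemma 2.1. ∎

Note that (3.1) bounds the error summed over all $d$ output coordinates. The next examples compare it with quantities of order $d$.

**Example 3.4.** (a) Let $\bar X$ be uniform on $[0,1]^d$, and let $\bar Z$ be its projection onto the orthant $[1/2,\infty)^d$. Then $\bar Y=N^*(\bar X)$ with $N^*(x)_i=1/2+|x_i-1/2|$, and $\min_{\mathcal N}F=0$. By symmetry, the best affine approximation of $N^*$ is constant, and $F_{\rm aff}=d/48$. For $d\ge4$, (3.2) gives, almost surely,
$$
\frac d{48}-\frac1{\sqrt d}\le\liminf_nF(\widehat L_n)\le\limsup_nF(\widehat L_n)\le\frac d{48}.
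$$
Moreover, the lower limit is positive for every $d\ge3$ by Lemma 2.1 and Theorem 3.2, because $N^*$ is not affine on the edges of the cube.

(b) Let $\bar Z$ be a binary signal, uniform on $\{1/4,3/4\}^d$, and add independent noise that is uniform on $[-1/4,1/4]^d$. The noisy signal $\bar X$ is uniform on $[0,1]^d$. Signal and noise have variances $1/16$ and $1/48$ per coordinate, so the best affine denoiser has slope $3/4$ and mean squared error $d/64$. For $d\ge4$, the learned denoiser asymptotically has error at least $d/64-1/\sqrt d$. The projection onto $[1/4,3/4]^d$, which is firmly nonexpansive, has error $d/96$.

### 3.3. An exact collapse

Let $m\ge3$. We identify the symmetric $m\times m$ matrices of trace one, equipped with the Frobenius distance, with $\mathbb R^d$ for $d=m(m+1)/2-1$. Let
$$
\mathcal R:=\{uu^{\mathsf T}:u\in\mathbb R^m,\ \|u\|=1\}.
$$
The convex envelope $K$ of $\mathcal R$ consists of the positive semidefinite matrices of trace one, and $\partial K$ consists of the singular ones. The manifold $\mathcal R$ is a classical example of a neighborly embedding; see [9] for this notion. We combine neighborliness with the following consequence of the polarization argument of Jordan and von Neumann [8]: a continuous function $q:\mathbb R^m\to\mathbb R$ satisfying
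$$
q(a+b)+q(a-b)=2q(a)+2q(b)\qquad\text{for all }a,b\in\mathbb R^m \tag{3.3}
$$
is a quadratic form.

**Theorem 3.5.** *Let $m\ge3$ and $\bar X=\xi\xi^{\mathsf T}$, where $\xi$ has a positive density on the unit sphere of $\mathbb R^m$. Then $F$ has a unique minimizer $A^*$ in $\mathcal A$. Almost surely, for every choice of sample meshes, $\widehat L_n\to A^*$ uniformly on $\mathcal R$, and $F(\widehat L_n)\to F_{\rm aff}$.*

*Proof.* The zero set of a nonzero quadratic form is null on the sphere, so $\nu$ gives no mass to hyperplanes. Hence $F$ is strictly convex and coercive on the affine maps, and $A^*$ exists and is unique.

Write $\bar X_i=\xi_i\xi_i^{\mathsf T}$. Almost surely, the $\xi_i$ are dense in the sphere and any $m$ of them are linearly independent. Given $m-1$ of them, choose $w\ne0$ orthogonal to their span. The function $x\mapsto w^{\mathsf T}xw$ vanishes at the corresponding samples and is positive at all others. These $m-1$ matrices are linearly independent, so they span an exposed simplex as soon as they all belong to $D_n$.

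Let $N$ be a subsequential limit of $(\widehat L_n)$. By Lemma 2.2, density and continuity,
$$
N\Big(\sum_{i=1}^{m-1}\lambda_ix_i\Big)=\sum_{i=1}^{m-1}\lambda_iN(x_i) \tag{3.4}
$$
for all $x_i\in\mathcal R$ and all convex weights $\lambda_i$. Define the continuous map
$$
q(a):=\|a\|^2N\big(aa^{\mathsf T}/\|a\|^2\big),\qquad q(0):=0.
$$
For $(a,b)\ne(0,0)$, consider the matrix
$$
M:=(a+b)(a+b)^{\mathsf T}+(a-b)(a-b)^{\mathsf T}=2aa^{\mathsf T}+2bb^{\mathsf T}.
$$
Since $m-1\ge2$, we can apply (3.4) to both decompositions. It shows that both sides of (3.3) equal $(\operatorname{tr}M)\,N(M/\operatorname{tr}M)$. The components of $q$ are thus quadratic forms, which means that $N$ agrees on $\mathcal R$ with an affine map $A$.

By (3.4) and the spectral theorem, $N=A$ on $\partial K$. Every direction is realized by two points of $\partial K$, so $A\in\mathcal A$. Lemma 2.1 now gives $F(A)=F(N)\le F_{\rm aff}$, and hence $A=A^*$. As this holds for every subsequential limit, the result follows. ∎

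For instance, let $\xi$ be uniform and $\bar Y=N^*(\bar X)$, where the components of $u\mapsto N^*(uu^{\mathsf T})$ are nonzero spherical harmonics of degree four. Such an $N^*\in\mathcal N$ is obtained by composing a suitably scaled quadratic polynomial map with the projection onto $K$. These harmonics are orthogonal to all quadratic forms, so $A^*=0$. The learned operators then converge to zero on $\mathcal R$, although the data are noiseless and $\min_{\mathcal N}F=0$.

## 4. Delaunay partitions

In this section, $\nu$ is absolutely continuous and $\mathfrak T_n$ is the Delaunay partition, whose simplices have no sample in their open circumballs. Almost surely it is unique, and all facets of $P_n$ are simplices.

### 4.1. A consistency result

We first show that degenerate simplices in the interior of the support cause no asymptotic loss. Following the idea of local modification in [6, 10], we make the target affine near each of them before interpolating.

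**Lemma 4.1.** *For every $k\in\mathbb N$ there is $C=C(k,d)$ with the following property. Let $s>0$, and let $Z\subset\mathbb R^d$ be a finite set with at most $k$ points in each closed ball of radius $4^{k+1}s$. Let $u\in C^2(\mathbb R^d,\mathbb R^d)$ have compact support. Then there is $v\in C^2(\mathbb R^d,\mathbb R^d)$ which is affine on $\bar B(z,s)$ for every $z\in Z$, is supported within distance $Cs$ of $\operatorname{supp}u$, and satisfies*
$$
\|\nabla^j(v-u)\|_\infty\le Cs^{2-j}\|\nabla^2u\|_\infty,\qquad j=0,1,2.
$$

*Proof.* For $z\in Z$, consider the $k$ shells $\{t<\|x-z\|<2t\}$ with $t=4s,4^2s,\dots,4^ks$. Each ball $\bar B(z',s)$, $z'\in Z$, meets at most one of them, and at most $k-1$ of these balls meet any. We can therefore choose a radius $t_z$ whose shell meets none.

Fix a smooth function $\chi$ that equals $1$ on $\bar B(0,1)$ and vanishes outside $B(0,2)$. Consider the operation that replaces a function $w$ by
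$$
w(x)+\chi\Big(\frac{x-z}{t_z}\Big)\big(w(z)+\nabla w(z)(x-z)-w(x)\big).
$$
The result is affine on $\bar B(z,t_z)$ and equals $w$ outside $B(z,2t_z)$. Every ball $\bar B(z',s)$ lies in one of these two sets, so affinity on such a ball is never destroyed. By Taylor's theorem, the $j$-th derivative changes by at most $Ct_z^{2-j}\|\nabla^2w\|_\infty$. The support grows by at most $4t_z$.

Color $Z$ greedily with $k$ colors so that points of the same color are more than $4^{k+1}s$ apart. The operations of one color act on disjoint balls and can be performed simultaneously. Starting from $u$ and performing these $k$ rounds gives $v$. ∎

**Proposition 4.2.** *Suppose that the density of $\nu$ is locally bounded above and below by positive constants on an open set $\Omega$. If $N\in\mathcal N$ is constant outside a compact subset of $\Omega$, then the Delaunay estimator satisfies $\limsup_nF(\widehat L_n)\le F(N)$ almost surely.*

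*Proof.* By mollification, scaling and continuity of $F$, we may assume that $N$ is smooth and $\|\nabla N\|_\infty<1$. We construct approximations as in Lemma 2.1. After subtracting a constant, $N$ has compact support. Choose $\delta>0$ such that the closed $\delta$-neighborhood $Q$ of this support lies in $\Omega$, and put
$$
r:=n^{-1/d}\log n,\qquad R:=r\log n.
$$

A fixed ball of radius $r/8$ in $Q$ contains no sample with probability at most $e^{-c(\log n)^d}$. A grid argument and the Borel–Cantelli lemma show that, almost surely for large $n$, every open ball of radius $r/4$ in $Q$ contains a sample. Any Delaunay simplex that meets the $\delta/2$-neighborhood of $\operatorname{supp}N$ then has circumradius at most $r/4$. Indeed, a larger circumball would contain such a ball. In particular, the simplex lies in $Q$ and has diameter at most $r$.

Call a tuple $(x_0,\dots,x_d)$ of distinct samples *flat* if it lies in $Q$, has diameter at most $r$, and
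$$
|\det E|\le r^{d+1/2},\qquad E:=[x_1-x_0\mid\dots\mid x_d-x_0].
$$
In a flat tuple, some column of $E$ is within distance $r^{1+1/(2d)}$ of the span of the preceding ones. For large $n$, the expected number of flat tuples with $x_0$ in a fixed ball of radius $2R$ is therefore at most
$$
C(nR^d)(nr^d)^d\,r^{1/(2d)}\le n^{-1/(3d^2)}.
$$
Set $k:=9d^2$. Tuples with disjoint index sets are independent, so the probability of finding $k$ pairwise disjoint ones with this property is at most $n^{-3}$. We take a union bound over $O(n)$ balls and apply the Borel–Cantelli lemma again. Almost surely for large $n$, no closed ball of radius $R$ contains the first points of $k$ pairwise disjoint flat tuples.

Let $Z$ be the set of first points of a maximal family of pairwise disjoint flat tuples. By maximality, every flat tuple lies in some $\bar B(z,2r)$, $z\in Z$. Since $R/r\to\infty$, Lemma 4.1 applies with $u=N$ and $s=2r$. It yields maps $v_n$ that are affine on the convex envelope of each flat tuple and satisfy
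$$
\|v_n-N\|_{C^1}\to0,\qquad\|\nabla^2v_n\|_\infty\le C.
$$
Their supports eventually lie in the $\delta/2$-neighborhood of $\operatorname{supp}N$.

Let $N_n\in\mathrm{PA}(\mathfrak T_n)$ interpolate $v_n$. It vanishes on the simplices that miss $\operatorname{supp}v_n$, and it equals $v_n$ on the flat ones. On each remaining simplex,
$$
\|E^{-1}\|\le\|E\|^{d-1}/|\det E|\le Cr^{-3/2}.
$$
Taylor's theorem then gives $\|\nabla N_n-\nabla v_n(x_0)\|\le Cr^2\|E^{-1}\|\le Cr^{1/2}$ on that simplex. Thus $N_n\in\mathcal N_n$ for large $n$, and $\sup_{P_n}\|N_n-N\|\to0$. Lemma 2.1 completes the proof. ∎

This proposition gives both the consistency result and the sharpness of Theorem 3.3.

**Theorem 4.3.** *Let $\mathfrak T_n$ be the Delaunay partition.*

1. *Let $d\ge2$, and suppose that $\bar X$ has a positive continuous density on $\mathbb R^d$. Then $F(\widehat L_n)\to\min_{\mathcal N}F$ almost surely. This applies whenever $\bar X$ is the sum of a square-integrable $\bar Z$ and independent nondegenerate Gaussian noise.*
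2. *Let $d\ge4$, and let $\bar X$ be uniform on $[0,1]^d$. There is $N^*\in\mathcal N$ such that, for $\bar Y=N^*(\bar X)$, almost surely*
$$
\lim_{n\to\infty}\ \min_{A\in\mathcal A}\int_{[0,1]^d}\|\widehat L_n-A\|^2\,dx=\frac{d}{4(d+1)^2(d+2)}\ge\frac{\varepsilon_d^2}{40}.
$$

*Proof.* For the first assertion, let $N^*$ minimize $F$ on $\mathcal N$; it exists by [5, Section 3.2]. The radial maps
$$
\psi_j(x):=\min\{\|x\|,(2j-\|x\|)_+\}\frac{x}{\|x\|},\qquad\psi_j(0):=0,
$$
are nonexpansive, equal the identity on $B(0,j)$, and vanish outside $B(0,2j)$. Apply Proposition 4.2 to $N^*\circ\psi_j$ with $\Omega=\mathbb R^d$, and let $j\to\infty$.

For the second assertion, put $\Omega:=(0,1)^d$, $\varphi:=\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega)$ and $N^*:=\varphi e_1$. Proposition 4.2, applied to $(\varphi-1/j)_+e_1$, shows that $\widehat L_n\to N^*$ in $L^2(\nu)$. By symmetry, the best affine approximation of $N^*$ is its mean. The squared error of this approximation is the variance of the minimum of $d$ independent uniform variables on $[0,1/2]$, which is the stated number. ∎

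### 4.2. Locking on the ball

From now on, $d\ge3$ and $\bar X$ is uniform on $K=\bar B(0,1)$. The faces of $P_n$ shrink to points, so the arguments of Section 3 no longer apply. A different obstruction takes their place. Around a typical boundary edge, all Delaunay simplices are nearly tangent to the sphere, and a nonexpansive operator can bend only very little across their faces.

Let $\Pi^-:=\{\bar X_i:\tau_i\le n/2\}$ and $\Pi^+:=\{\bar X_i:\tau_i\le2n\}$. With probability tending to one,
$$
\Pi^-\subset D_n\subset\Pi^+. \tag{4.1}
$$

**Lemma 4.4.** *For every $\varepsilon>0$ there are $M,C>0$ such that, with $r:=Mn^{-1/(d+1)}$, the following holds for all large $n$ and every $\omega\in\partial K$. There is an event $\mathcal E_\omega$ of probability at least $1-\varepsilon$, determined by $\Pi^\pm\cap B(\omega,20r)$, with this property: if $\mathcal E_\omega$ and (4.1) hold, then for every $N\in\mathcal N_n$ there is $A\in\mathcal A$ with*
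$$
\|N-A\|\le Cr^2\qquad\text{on }\partial K\cap B(\omega,3r).
$$

*Proof.* We define $\mathcal E_\omega$ by four requirements, each of which fails with probability at most $\varepsilon/4$. Their constants are chosen in the order in which they appear, and $n$ is then taken large. An open set is called *empty* if it misses $D_n$. For $H\ge1$, let
$$
W_H:=\{x\in K\cap B(\omega,10r):\|x\|\ge1-Hr^2\}.
$$
Since $2(1-\langle x,\omega\rangle)=\|x-\omega\|^2+1-\|x\|^2$, we have
$$
0\le1-\langle x,\omega\rangle\le51Hr^2\qquad\text{on }W_H. \tag{4.2}
$$

*Step 1: empty balls cut off small sets.* Consider all balls of radius $r/4$, and all caps of $K$ with base radius $r/2$, that lie in $K\cap B(\omega,20r)$. Taking balls and caps of half these radii, centered on a net, we find a family of at most $C(d)$ open sets, each of volume at least $c(d)r^{d+1}$, such that every set under consideration contains a member of the family. The first requirement is that every member meets $\Pi^-$. It fails with probability at most $Ce^{-cM^{d+1}}$, which is at most $\varepsilon/4$ for large $M$.

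We claim that every empty open ball or half-space $B$ whose closure contains a point $x\in K\cap B(\omega,10r)$ then satisfies
$$
\operatorname{diam}(\bar B\cap K)\le r. \tag{4.3}
$$
Suppose not. A half-space is an increasing union of balls whose closures contain $x$, so we may assume that $B$ is a ball. The balls $B_t:=x+t(B-x)$, $0<t\le1$, are empty. By convexity, $h(t):=\operatorname{diam}(\bar B_t\cap K)$ satisfies $(t/t')h(t')\le h(t)\le h(t')$ for $t\le t'$. Thus $h$ is continuous, and it tends to zero with $t$. After replacing $B$ by some $B_t$, the diameter is exactly $r$.

If $\bar B\cap K$ contains a half-ball of $B$, it contains a ball of radius $r/4$. Otherwise, it consists of two caps on a common base, each smaller than a half-ball. Its diameter is then that of the base, so it contains a cap of $K$ with base radius $r/2$. Both cases contradict the first requirement, and (4.3) follows.

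Now let $x\in\partial K\cap B(\omega,3r)$. The half-space $\{y:\langle y-\pi_nx,x-\pi_nx\rangle>0\}$ is empty and contains $x$. By (4.3), it cuts off a cap of height at most $r^2$, so
$$
\|x-\pi_nx\|\le r^2. \tag{4.4}
$$
Let $\mathfrak F$ be the family of facets of $P_n$ that meet the connected set $\pi_n(\partial K\cap B(\omega,3r))$. Applying (4.3) to their outer half-spaces shows that they all lie in $W_1\cap B(\omega,5r)$.

*Step 2: simplices at boundary edges are shallow.* The second requirement is that distinct points of $\Pi^+\cap W_1$ are at least $\kappa r$ apart. The expected number of violating pairs is at most $CM^{2(d+1)}\kappa^{d-1}$, so we can choose a suitable $\kappa>0$.

Let $c_0Hr^{d+1}$, with $c_0=c_0(\kappa,d)$, be the volume of a cone with base radius $\kappa r/3$ and height $Hr^2/2$. Scale the directions in $\omega^\perp$ by $1/r$, and the direction $\omega$ by $1/(Hr^2)$. By (4.2), this maps $W_H$ into a box of fixed size. Every convex subset of that box with volume at least $c_0$ contains a cell of a grid whose spacing depends only on $c_0$ and $d$.

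The third requirement is that each open cell whose preimage lies in $W_H$ contains the image of a point of $\Pi^-$. It fails with probability at most $C(\kappa)e^{-c(\kappa)HM^{d+1}}$, so we can choose a suitable $H\ge4$. It implies that no convex subset of $W_H$ of volume at least $c_0Hr^{d+1}$ has an interior that misses $D_n$.

Let $\mathfrak S$ be the family of Delaunay simplices that contain an edge of a facet in $\mathfrak F$. We claim that they all lie in $W_H$. Let $[p,q]$ be such an edge, let $B$ be the open circumball of the simplex, and put $L:=\bar B\cap K$. By (4.3), $L$ has diameter at most $r$ and lies in $B(\omega,6r)$. It is convex and rotationally symmetric about a line $\mathbb Re$, where we choose the unit vector $e$ to point towards $L$. In particular, its points are within distance $r/2$ of this line.

As $p,q\in W_1$, both $\langle p,e\rangle$ and $\langle q,e\rangle$ belong to $[1-2r^2,1]$. Since $\|p-q\|\ge\kappa r$, one of the two points, say $p$, is at distance at least $\kappa r/3$ from the line. Hence $L$ contains the disc of radius $\kappa r/3$ that is perpendicular to $e$ and centered at $\langle p,e\rangle e$.

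If $L$ contained a point of norm less than $1-Hr^2$, symmetry and convexity would give $(1-Hr^2)e\in L$. The cone over the disc with this apex would lie in $L\cap W_H$ and have height at least $Hr^2/2$. Its interior would miss $D_n$, contradicting the third requirement. Thus $L\subset W_H$, which proves the claim.

*Step 3: adjacent affine pieces are close.* The fourth requirement is that $\Pi^+\cap W_H$ has at most $J$ points, and that the projections onto $\omega^\perp$ of any $d$ of them span a $(d-1)$-simplex of volume at least $\kappa'r^{d-1}$. After division by $r$, these projections form a Poisson process of intensity at most $CHM^{d+1}$ on a fixed ball. Markov's inequality therefore gives suitable constants $J$ and $\kappa'>0$.

By (4.2), the hyperplane through any $d$ such points is the graph over $\omega^\perp$ of an affine function with slope at most $Cr$. Every point of $W_H$ is consequently within distance $Cr^2$ of that hyperplane. Suppose that two simplices of $\mathfrak S$ share a $(d-1)$-dimensional face. The corresponding affine pieces of $N$ differ by a $2$-Lipschitz affine map that vanishes on the hyperplane of this face. They therefore differ by at most $Cr^2$ on all of $W_H$.

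*Step 4: conclusion.* The facets of a polytope that contain a given boundary point are connected through common $(d-2)$-dimensional faces. Since $\mathfrak F$ consists of all facets that meet a connected subset of $\partial P_n$, it is connected in the same sense.

Because $d\ge3$, each of these common faces contains an edge. All Delaunay simplices around it thus belong to $\mathfrak S$. They form a chain, through common $(d-1)$-dimensional faces, from the simplex resting on one facet to the simplex resting on the other. Hence any two simplices resting on facets of $\mathfrak F$ are joined by a chain in $\mathfrak S$. We may take its length to be at most $\#\mathfrak S\le J^{d+1}$.

Let $A\in\mathcal A$ be the affine piece of $N$ on one of these simplices. By Step 3, $\|N-A\|\le Cr^2$ on every facet in $\mathfrak F$. The assertion follows from $N=N\circ\pi_n$ and (4.4). ∎

The events $\mathcal E_\omega$ may fail at a small but fixed fraction of the locations. We must exclude that these locations line up and allow a fold. For this, we use two results from percolation theory on $\mathbb Z^2$.

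- **Domination** [11]. Given a finite range of dependence and $p<1$, there is $\varepsilon>0$ with the following property. Every bond process with that range, in which each bond is open with probability at least $1-\varepsilon$, stochastically dominates independent bond percolation with parameter $p$.
- **Chemical distance** [1, Theorem 1.1]. For supercritical independent bond percolation, there is $a\ge1$ with the following property. The probability that $0$ and $y$ are connected, but not by an open path of at most $a\|y\|_1$ bonds, tends to zero as $\|y\|_1\to\infty$.

We also use that the infinite cluster is unique and that its density tends to one as $p\to1$ [7].

**Theorem 4.5.** *Let $d\ge3$, let $\bar X$ be uniform on the unit ball, and let $\bar Z$ be its projection onto the half-space $\{x_1\ge0\}$, so that $\min_{\mathcal N}F=0$. For Delaunay partitions and every $\eta>0$, there is $c=c(d,\eta)>0$ such that*
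$$
\liminf_{n\to\infty}\ \mathbb P\Big(\inf_{N\in\mathcal N_n}F(N)\ge c\Big)\ge1-\eta.
$$

*Proof.* Here $\bar Y=N^*(\bar X)$ with $N^*(x)=(|x_1|,x_2,\dots,x_d)$. For $\zeta\in\mathbb R^2$ with $\|\zeta\|\le1/2$, put
$$
\omega(\zeta):=\big(\zeta_1,\zeta_2,\sqrt{1-\|\zeta\|^2},0,\dots,0\big).
$$
This map is smooth and $2/\sqrt3$-Lipschitz, and it does not decrease distances.

Apply Lemma 4.4 with an $\varepsilon$ to be chosen. For $z\in\mathbb Z^2$ with $\|rz\|\le1/3$, declare the bonds from $z$ to $z+e_1$ and $z+e_2$ open if $\mathcal E_{\omega(rz)}$ occurs. Declare all other bonds open. The range of dependence of this process is an absolute constant, independent of $\varepsilon$ and $M$. By the results above, we can fix $\varepsilon$ and $a$ so that, for all large $k$, two sites at distance $k$ on the horizontal axis are joined by an open path of at most $ak$ bonds with probability at least $1-\eta/8$.

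Assume (4.1). For $N\in\mathcal N_n$, let $u(\zeta)$ be the first component of $N(\omega(\zeta))$, and set
$$
g(z):=\frac{u(rz+re_1)-u(rz)}r.
$$
Then $|g|\le2$. If $z'=z+e_i$, the quantity $r(g(z')-g(z))$ is a second difference of $u$, which involves only values of $N$ on $\partial K\cap B(\omega(rz),3r)$. Lemma 4.4 and the smoothness of $\omega$ give a constant $C_1$, independent of $N$ and $n$, such that
$$
|g(z')-g(z)|\le C_1r \tag{4.5}
$$
across every open bond in the region $\|rz\|\le1/3$.

Choose $\delta>0$ with $(a+1)\delta\le1/4$ and $C_1a\delta\le1/2$, and let $k:=\lfloor\delta/r\rfloor$. By Markov's inequality, with probability at least $1-\eta$, all but at most $k/8$ of the pairs
$$
(j,0),\quad(j-k,0),\qquad 0\le j<k,
$$
are joined by open paths of at most $ak$ bonds. These paths stay in the region where (4.5) applies. On this event, every $N\in\mathcal N_n$ satisfies
$$
\begin{aligned}
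|u(kre_1)-2u(0)+u(-kre_1)|&=r\Big|\sum_{j=0}^{k-1}\big(g(j,0)-g(j-k,0)\big)\Big|\\
&\le kr\Big(C_1a\delta+\frac48\Big)\le kr.
\end{aligned}
$$
For $N^*$, the same second difference equals $2kr$. Hence, for large $n$, we have $\|N-N^*\|\ge kr/4\ge\delta/5$ at one of the three points $\omega(0),\omega(\pm kre_1)$. Since $N-N^*$ is $2$-Lipschitz, its norm is at least $\delta/10$ on the ball of radius $\delta/20$ around that point. It follows that $F(N)\ge c(d)\delta^{d+2}$. As (4.1) holds with probability tending to one, the proof is complete. ∎

## 5. Conclusions

The statistical and discretization limits of [5] cannot, in general, be taken together on a partition whose vertices are the training inputs. For uniform inputs on a high-dimensional cube, the resulting method is asymptotically almost an affine regression. For the rank-one distributions of Theorem 3.5, it is exactly one. Both obstructions come from the convex envelope of the sample, so neither a better triangulation algorithm nor the use of the labels in choosing the mesh can remove them. To avoid them with a fixed Lipschitz bound, one has to add vertices, as in the density theorem of [5], or partition a different domain.

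For Delaunay partitions, even the uniform distribution on a ball leads to inconsistency when $d\ge3$, whereas additive nondegenerate Gaussian noise guarantees consistency for every $d\ge2$. We have not determined the sample size at which the collapse on the cube becomes visible, nor whether some other choice of sample meshes is consistent on the ball.
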